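\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rown}[1]{\|#1\|_{2,\infty}}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}
\DeclareMathOperator{\err}{err}

\title{Two-Scale Intensity Profile Projection: Minimax Trajectory Estimation for Continuous-Time Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the node trajectories of Intensity Profile Projection (Modell et al., 2023) can be estimated, uniformly over nodes and time. For the original algorithm, we prove an error bound which is optimal in the worst case, including its logarithmic factor. It needs no assumption on residuals, coherence or condition number, tolerates a polynomially smaller eigengap, and covers H\"older smoothness of any order. We then show that on low-rank networks the algorithm loses a polynomial factor, and we recover that factor by smoothing two components of each trajectory at different resolutions. For $n$ nodes with Lipschitz intensities of order $\rho\lesssim1$, the guarantee improves from $n^{1/6}\rho^{2/3}\log^{5/3}n$ to $(\rho\log n)^{1/2}$, and holds down to expected degrees of order $\log n$. Matching lower bounds describe the whole transition between low-rank and general networks, and the resolutions can be selected from the data.
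\end{abstract}

\section{Introduction}

A node in a dynamic network can change its behaviour for two reasons. The network may change around it, as when two communities merge, or the node may change on its own, as when it moves from one community to another. Evidence for the first kind of change is carried by all the edges, whereas evidence for the second is carried only by the edges of that node. The first kind can therefore be resolved on a much finer time scale.

In this paper, we show that this distinction determines the accuracy of continuous-time representation learning. Our starting point is Intensity Profile Projection (IPP), due to Modell, Gallagher, Ceccherini, Whiteley and Rubin-Delanchy \cite{ipp}. It smooths the events on each edge, learns one subspace, and projects every node's intensity profile onto it. The main theorem of \cite{ipp} bounds the error of the resulting trajectories uniformly over nodes and time. We improve that theorem in three ways:
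\begin{enumerate}
\item \emph{a sharp bound for the same algorithm}: under weaker assumptions, IPP performs as if the subspace were known (Theorem~\ref{thm:main}(a));
\item \emph{a faster rate for the same trajectories}: using a separate resolution for each kind of change gains a power of the expected degree on low-rank networks (Theorem~\ref{thm:main}(b)), a gain which IPP itself cannot make (Proposition~\ref{prop:slow});
\item \emph{optimality}: no estimator improves on these rates by more than a constant, provided the intensities do not oscillate very rapidly (Theorem~\ref{thm:minimax}).
\end{enumerate}
Table~\ref{tab} compares the results in the low-rank setting of \cite[Corollary 1]{ipp}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Uniform error & Degree required\\
\midrule
IPP, best case of the bound in \cite{ipp} & $n^{1/6}\rho^{2/3}\log^{5/3}n$ & $n\rho\gtrsim\log^3n$\\
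IPP, this paper & $n^{1/6}\rho^{2/3}\log^{1/3}n$ & $n\rho\geq C\log n$\\
Two-scale IPP, and minimax rate & $\rho^{1/2}\log^{1/2}n$ & $n\rho\geq C\log n$\\
\bottomrule
\end{tabular}
\caption{Low-rank networks whose intensities and Lipschitz constants are of order $\rho\lesssim1$.}
\label{tab}
\end{table}

\paragraph{Related work.}
IPP is a continuous-time relative of unfolded spectral embedding \cite{uase}. Two later papers are closest to ours. Romero, De Bie, Heard and Modell \cite{anie} study the exactly low-rank model $\Lambda(t)=UR(t)U^\top$, which extends \cite{cosie}, and threshold wavelet coefficients of $R$. The idea of projecting the data on both sides is already present there. Their guarantees concern the subspace and the asymptotic behaviour of the coefficients. Corneck, Cohen and Sanna Passino \cite{mipp} prove uniform consistency and asymptotic normality for a single-resolution histogram embedding of directed multiplex networks. They assume exact low rank, intensities on a constant scale and $o(n^{1/2}/\log^4n)$ bins. Our faster rate uses symmetry, and we make no claim about their directed model. Other estimators which share information over time are studied in \cite{fase,pensky}, and row-wise lower bounds for static graphs appear in \cite{yanlevin}. We know of no earlier minimax rate for the trajectories of \cite{ipp}.

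Our proofs use the leave-one-out method \cite{abbe}, with the auxiliary matrices of \cite{ipp}. They also borrow the projection of noise onto the row space of the signal from \cite{caizhang}, the second-order bias of projection estimates of quadratic functionals from \cite{laurent}, and Lepski's selection rule \cite{lepski}. No result of \cite{ipp} is used in the proofs.

\section{Two-Scale Intensity Profile Projection}

{\bf Data.} We observe undirected, time-stamped interactions among $n$ nodes during $(0,1]$. The counting measure of the interactions between $i$ and $j$ is $N_{ij}=N_{ji}$.

\medskip\noindent
{\bf Model.} The $N_{ij}$, $i\leq j$, are independent Poisson processes, whose intensities $\lambda_{ij}(t)$ form a symmetric matrix $\Lambda(t)$. Its diagonal may be zero.\footnote{One may also take the diagonal to be non-zero but unobserved. For bounded intensities, as assumed in \cite{ipp}, our bounds are unchanged; see the end of Section~\ref{sec:noise}.} Let $\sigma_1^2\geq\dots\geq\sigma_n^2$ be the eigenvalues of $\Sigma:=\int_0^1\Lambda^2(t)\dd t$, and let $U\in\mathbb R^{n\times d}$ hold its top $d<n$ orthonormal eigenvectors. As in \cite{ipp}, the estimands are the trajectories
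\[
X_i(t):=U^\top\Lambda(t)e_i,
\]
where $e_i$ is the $i$th standard basis vector. With $P:=UU^\top$ and $Q:=I-P$, we split them as
\[
X_i=X_i^\parallel+X_i^\perp,\qquad X_i^\parallel(t):=U^\top\Lambda(t)Pe_i,\qquad X_i^\perp(t):=U^\top\Lambda(t)Qe_i .
\]
The \emph{shared component} $X_i^\parallel$ depends on time only through the $d\times d$ matrix $U^\top\Lambda(t)U$, which is common to all nodes. The \emph{individual component} $X_i^\perp$ vanishes when $\Sigma$ has rank $d$.

\medskip\noindent
{\bf Procedure.} Fix a polynomial degree $p\geq0$ and positive integer resolutions $M,J,K$.
\begin{enumerate}
\item {\bf Intensity estimation.} For a resolution $m$, cut $(0,1]$ into $m$ equal bins. Let $\Phi_m$ be the orthonormal system formed by the rescaled Legendre polynomials of degree at most $p$ on each bin, and set
\[
\hat\Lambda_m(t):=\sum_{\phi\in\Phi_m}\phi(t)N(\phi),\qquad N(\phi):=\Big(\int\phi\dd N_{ij}\Big)_{ij}.
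\]
For $p=0$ this is the histogram.
\item {\bf Subspace learning.} Let $\hat U$ hold the top $d$ eigenvectors of $\int_0^1\hat\Lambda_M^2(t)\dd t$, and put $\hat P:=\hat U\hat U^\top$.
\item {\bf Projection.} Return $\hat X_i:=\hat X_i^{\parallel,K}+\hat X_i^{\perp,J}$, where
\[
\hat X_i^{\parallel,K}(t):=\hat U^\top\hat\Lambda_K(t)\hat Pe_i,\qquad
\hat X_i^{\perp,J}(t):=\hat U^\top\hat\Lambda_J(t)(I-\hat P)e_i .
\]
\end{enumerate}
The choice $J=K=M$ gives the original algorithm, $\hat X_i^{\rm IPP}(t)=\hat U^\top\hat\Lambda_M(t)e_i$. The general procedure still needs only one truncated singular value decomposition, and does not split the sample. Its estimand is unchanged, so it is structurally and temporally coherent in the sense of \cite{ipp}.

\section{Estimation theory}

Let $\lambda$ be an upper bound on all the intensities; it need not be bounded in $n$. Let $\delta:=\sigma_d-\sigma_{d+1}>0$ be the eigengap, and define
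\[
D:=n\lambda,\qquad \nu:=\sqrt n\,\lambda,\qquad \ell:=\log(n+D),\qquad a:=\frac{\ell}{D},\qquad \gamma:=\frac D\delta .
\]
Here $D$ bounds the expected degrees, $\nu$ bounds $\norm{X_i(t)}$, $a$ is a noise level, and $\gamma\geq1$ is large when the gap is weak. We measure errors relative to $\nu$, using
\[
\tn{f}:=\frac1\nu\max_{i\in[n]}\sup_{t\in(0,1]}\norm{f_i(t)},\qquad
\err(\hat X):=\min_{W\text{ orthogonal}}\tn{W\hat X-X}.
\]
The zero estimator has $\err\leq1$. Finally, $\tau\in[0,\infty]$ denotes any upper bound on $\tn{X^\perp}$. Taking $\tau=\infty$ imposes no restriction.

\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean and spectral norms and $\rown\cdot$ for the largest row norm. Fix any $c>0$. ``With overwhelming probability'' means with probability at least $1-n^{-c}$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $c$ and $p$.

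\medskip
We make two assumptions. The first reduces to Lipschitz continuity when $\beta=1$.

\begin{assumption}[Smooth intensities]\label{as:smooth}
For some $0<\beta\leq p+1$ and $k=\lceil\beta\rceil-1$, every intensity satisfies $|\lambda_{ij}^{(k)}(t)-\lambda_{ij}^{(k)}(t')|\leq L|t-t'|^{\beta-k}$.
\end{assumption}

We write $\eta_m:=Lm^{-\beta}/\lambda$ for the relative bias at resolution $m$. The second assumption asks that the gap exceed the bias and the noise of the subspace learning step.

\begin{assumption}[Visible eigengap]\label{as:gap}
For a small enough constant $c_0=c_0(c,p)>0$,
\[
\theta:=\gamma\big(\eta_M+\sqrt{Ma}\big)=\frac{nLM^{-\beta}+\sqrt{Mn\lambda\ell}}{\delta}\leq c_0 .
\]
\end{assumption}

In our main theorem, the cost of not knowing $U$ is
\[
\eps:=\gamma\sqrt a+\gamma^2Ma+\gamma^2\eta_M\min\{\eta_M,\tau\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and \ref{as:gap}, with overwhelming probability the following bounds hold for a single orthogonal matrix $W$.

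\smallskip\noindent
{\rm(a)} With $X_i^{\rm or}(t):=U^\top\hat\Lambda_M(t)e_i$ denoting the oracle estimate, $\tn{W\hat X^{\rm IPP}-X^{\rm or}}\lesssim\eps$ and
\begin{equation}\label{eq:a}
\tn{W\hat X^{\rm IPP}-X}\lesssim\eta_M+\sqrt{\frac{M(d+\ell)}{D}}+\eps .
\end{equation}
{\rm(b)} Simultaneously for all $J\leq1/a$ and $K\leq n/a$,
\begin{align}
\tn{W\hat X^{\parallel,K}-X^\parallel}&\lesssim\gamma^3\big(\eta_K+\sqrt{Ka/n}+\eps\big),\label{eq:b1}\\
\tn{W\hat X^{\perp,J}-X^\perp}&\lesssim\gamma^3\big(\min\{\eta_J,\tau\}+\sqrt{Ja}+\eps\big).\label{eq:b2}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:main} of the appendix. For comparison, \cite[Theorem 1]{ipp} treats $p=0$ and $\beta=1$, and in our units reads
\begin{equation}\label{eq:old}
\err(\hat X^{\rm IPP})\lesssim\gamma\eta_M+\mu\sqrt d\,(\log n)^2\sqrt{Ma},\qquad\mu:=\sqrt{n/d}\,\rown U\geq1 .
\end{equation}
It requires $\lambda\lesssim1$, a bound on the residuals, $M\lesssim D/\log^3n$, and a signal condition which forces $\gamma\sigma_1/\sigma_d\lesssim\log n$. Under those conditions $\theta$ is at most a constant times the right-hand side of \eqref{eq:old}. So whenever that side is below a small constant, Assumption~\ref{as:gap} holds and, since $\eps\leq2\theta$, \eqref{eq:a} implies \eqref{eq:old}.

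The gain from part (b) is clearest in the setting of \cite[Corollary 1]{ipp}.

\begin{corollary}\label{cor:lowrank}
Suppose that $\lambda_{ij}(t)\asymp\rho\lesssim1$, that $\Sigma$ has rank $d\asymp1$ with $\sigma_1\asymp\sigma_d$, and that the intensities are $\rho L_0$-Lipschitz with $L_0\lesssim(n\rho/\log n)^{1/2}$. If $n\rho\geq C\log n$ for a large enough constant $C$, then with histograms, $J=1$ and suitable $M,K$, with overwhelming probability there is an orthogonal $W$ such that
\[
\max_{i\in[n]}\sup_{t\in(0,1]}\norm{W\hat X_i(t)-X_i(t)}\lesssim\sqrt{\rho\log n}.
\]
No estimator has a smaller order of error over such networks, even for $d=1$.
\end{corollary}

\subsection{Two bias-variance trade-offs}

The variance in \eqref{eq:b1} is $n$ times smaller than that in \eqref{eq:b2}, so the shared component should be given many more bins. For the individual component, one either balances bias against variance or uses a single bin at a cost of $\tau$. Write $L=\lambda H^\beta$ with $H\geq1$, so that $1/H$ is the time scale on which intensities can change, and let $s:=\beta/(2\beta+1)$. The two trade-offs lead to the rate
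\[
\psi:=\sqrt a+\Big(\frac{Ha}{n}\Big)^{s}+\min\big\{\tau,(Ha)^s\big\}.
\]
Its terms are the costs of locating a node in the subspace, of following the shared dynamics, and of following a node's own dynamics. None of them can be avoided.

\begin{theorem}\label{thm:minimax}
Fix $d$, $\beta\leq p+1$, $q>0$ and $\gamma_0\geq6d$, on which constants may depend. Let $\mathcal F$ be the set of symmetric $\Lambda$ with entries in $[0,\lambda]$ which satisfy Assumption~\ref{as:smooth}, $\gamma\leq\gamma_0$ and $\tn{X^\perp}\leq\tau$. There are constants $c_1,c_2>0$ such that:

\smallskip\noindent
{\rm(a)} If $Ha\leq c_1$, there are $M,J,K$ such that, for every $\Lambda\in\mathcal F$, $\err(\hat X)\lesssim\psi+Ha$ with overwhelming probability. If $\tau\geq(Ha)^s$, one can take $J=K=M$.

\smallskip\noindent
{\rm(b)} If $\lambda\leq n^q$ and $n$ is large enough, every estimator $\check X$ satisfies
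\[
\sup_{\Lambda\in\mathcal F}\P\big\{\err(\check X)\geq c_2\min(1,\psi)\big\}\geq1/2 .
\]
When both parts apply, $\psi$ is therefore the minimax rate for every $\tau$ if $H\leq a^{-1/2}$, and for every $H$ if $\tau\geq Ha$.
\end{theorem}

Part (b) shows that uniform consistency is impossible when $D\lesssim\log n$, so the degree requirement is of the right order. With $\beta=1$, $H\asymp1$ and $\tau=\infty$, the minimax rate is $a^{1/3}$. By \eqref{eq:a}, for fixed $d$ and small $a$, IPP with $M\asymp a^{-1/3}$ attains it even when $\gamma$ is as large as $a^{-1/6}$. Thus a gap of order $D^{5/6}\ell^{1/6}$ suffices, where \cite{ipp} needs at least $D/\log n$.

On low-rank networks, the second resolution is needed: IPP stays at $a^{1/3}$ while the minimax rate drops to $a^{1/2}$.

\begin{proposition}\label{prop:slow}
Let $d=1$, $p=0$, $\lambda\leq n^q$ and $\lambda_{ij}(t)=\lambda(1+t)/2$ for all $i,j$. There are constants $c_3,c_4>0$, depending on $q$, such that $\P\{\err(\hat X^{\rm IPP})\geq c_4a^{1/3}\}\to1$ as $n\to\infty$, uniformly over $M\leq c_3/a$.
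\end{proposition}

For large $n$, this range includes every $M$ permitted in \cite{ipp}.

\subsection{Choosing the resolutions}

The rate $\psi$ can be reached without knowing $\beta$, $L$ or $\tau$. Set $M=\lceil a^{-1/2}\rceil$. Given estimates $f^k$ and thresholds $v_k$ indexed by a range of powers of two, select
\[
\hat k:=\min\big\{k:\tn{f^k-f^{k'}}\leq4v_{k'}\text{ for all }k'\geq k\big\}.
\]
Apply this rule to $\hat X^{\perp,J}$, $J\leq1/a$, with $v_J=C_*\sqrt{Ja}$, and to $\hat X^{\parallel,K}$, $K\leq n/a$, with $v_K=C_*\sqrt{Ka/n}$. Here $C_*$ is $\gamma_0^3$ times the constant in Theorem~\ref{thm:main}(b).

\begin{corollary}\label{cor:adapt}
In the setting of Theorem~\ref{thm:minimax}, fix also $H$ and let $a$ be small enough. For every $\tau$ and $\Lambda\in\mathcal F$, the selected estimate satisfies $\err(\hat X)\lesssim\psi$ with overwhelming probability.
\end{corollary}

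Theorem~\ref{thm:minimax}, Proposition~\ref{prop:slow} and both corollaries are proved in Section~\ref{sec:rates}.

\section{Discussion}

We have shown that IPP is rate-optimal when nodes may move freely, and that a second resolution is needed when they move together. The two-scale procedure covers both situations and those in between.

Some questions remain open. When $\tau$ is small and $H\gg a^{-1/2}$, the term $Ha$ in our upper bound can exceed the lower bound. It reflects the squared noise on the diagonal of $\int\hat\Lambda_M^2$, and a diagonal correction as in \cite{leilin} might remove it. We have not optimised the power of $\gamma$ in Theorem~\ref{thm:main}(b), and the lower bounds treat $d$ as fixed. The selection rule needs $d$, $\lambda$ and $\gamma_0$, and its constant would have to be calibrated in practice; we have not studied it numerically.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

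\subsection{Prerequisites}

\begin{lemma}[Matrix Bernstein inequality]\label{lem:bern}
Let $N_\alpha$ be finitely many independent Poisson processes on $(0,1]$ with intensities $\lambda_\alpha\leq\lambda$. Let $F_\alpha(t)$ be deterministic $m_1\times m_2$ matrices of norm at most $b$, and suppose that $\sum_\alpha\int F_\alpha F_\alpha^\top\dd t$ and $\sum_\alpha\int F_\alpha^\top F_\alpha\dd t$ have norm at most $v$. Then
\[
\P\Big\{\Big\|\sum_\alpha\int F_\alpha\,(\mathrm dN_\alpha-\lambda_\alpha\dd t)\Big\|>y\Big\}\leq(m_1+m_2)\exp\Big(-\frac{y^2}{2\lambda v+4by/3}\Big).
\]
\end{lemma}
\begin{proof}
Let $m$ be the expected total number of points. Replace the processes by $k$ independent trials, each of which, with probability $m/k$, places one point according to the normalised intensity. The centred summands have norm at most $2b$ and total matrix variance at most $\lambda v$, so \cite[Theorem 1.6]{tropp} gives the bound. As $k\to\infty$, this point process converges to the Poisson one in total variation.
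\end{proof}

For dimensions polynomial in $n+D$, the norm is thus $\lesssim\sqrt{\lambda v\ell}+b\ell$, except with probability at most any prescribed negative power of $n+D$.

\begin{lemma}[Reynaud-Bouret \cite{rb}]\label{lem:rb}
Let $N$ be a Poisson process with finite mean measure $\pi$, and let $S=\sup_f|\int f\,(\mathrm dN-\mathrm d\pi)|$ over a countable family with $|f|\leq b$ and $\int f^2\dd\pi\leq v_0$. For an absolute constant $C$ and all $y>0$, $\P\{S>2\mathbb ES+C\sqrt{v_0y}+Cby\}\leq e^{-y}$.
\end{lemma}

\begin{lemma}[Wedin \cite{wedin}]\label{lem:wedin}
For $k=1,2$, let $U_k,V_k$ hold the top $d$ left and right singular vectors of matrices $A_k$ of equal size. If $g:=\sigma_d(A_1)-\sigma_{d+1}(A_2)>0$, then $\norm{U_1U_1^\top-U_2U_2^\top}$ and $\norm{V_1V_1^\top-V_2V_2^\top}$ are at most
$g^{-1}\max\{\norm{(A_2-A_1)^\top U_1},\norm{(A_2-A_1)V_1}\}$.
\end{lemma}

\subsection{Implications of Assumptions~\ref{as:smooth} and \ref{as:gap}}

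Put
\[
u:=\frac\nu\delta=\frac\gamma{\sqrt n},\qquad\xi:=\gamma\sqrt{Ma}=\frac{\sqrt{MD\ell}}\delta .
\]
Since $\sigma_d^2\norm{U^\top e_i}^2\leq\Sigma_{ii}\leq\nu^2$, we have $\rown U\leq u$. Summing the squared row norms gives $d\leq\gamma^2$. Also $\nu\leq uD=\gamma\nu$, $Ma\leq1$, $\xi\leq\theta$, and
\begin{equation}\label{eq:eps}
\sqrt{D\ell}/\delta+\xi^2\leq\eps\leq2\theta .
\end{equation}
No implicit constant below depends on $c_0\leq1$, which is chosen last.

Let $\Pi_m$ be the $L^2$ projection onto the span of $\Phi_m$, applied entrywise. At each $t$, at most $p+1$ basis functions are non-zero, and each is $O(\sqrt m)$. So, in any norm,
\begin{equation}\label{eq:local}
\sup_t\Big\|\sum_{\phi\in\Phi_m}\phi(t)z_\phi\Big\|\lesssim\sqrt m\max_\phi\norm{z_\phi},\qquad
\sup_t\norm{\Pi_mf(t)}\lesssim\sup_t\norm{f(t)} .
\end{equation}
Write $\Delta_m:=\Lambda-\Pi_m\Lambda$. As $\Pi_m$ reproduces Taylor polynomials on each bin, the entries of $\Delta_m$ are $O(\lambda\eta_m)$. Hence, for all $i$ and $t$,
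\begin{equation}\label{eq:bias}
\norm{\Delta_m}\lesssim D\eta_m,\qquad\norm{\Delta_me_i}\lesssim\nu\eta_m,\qquad
\norm{\Delta_mPe_i}+\norm{\Delta_mQe_i}\lesssim uD\eta_m .
\end{equation}
Moreover, $U^\top\Delta_mQe_i=X_i^\perp-\Pi_mX_i^\perp$, so
\begin{equation}\label{eq:biastau}
\norm{U^\top\Delta_mQe_i}\lesssim\nu\tau,\qquad\norm{U^\top\Delta_mQ}\lesssim D\tau .
\end{equation}

\subsection{Setup}

Let $E(\phi):=N(\phi)-\int\phi\Lambda$ and $E_m(t):=\sum_{\phi\in\Phi_m}\phi(t)E(\phi)$, so that $\hat\Lambda_m=\Pi_m\Lambda+E_m$. Place the blocks indexed by $\phi\in\Phi_M$ side by side to form
\[
A:=[N(\phi)]_\phi,\qquad Z:=[E(\phi)]_\phi,\qquad\bar A:=A-Z .
\]
Their columns are indexed by pairs $(\phi,j)$. By orthogonality,
\begin{equation}\label{eq:gram}
AA^\top=\int\hat\Lambda_M^2,\qquad\bar A\bar A^\top=\Sigma-B,\qquad B:=\int\Delta_M^2\succeq0 .
\end{equation}
Let $\hat U\hat S\hat V^\top$ be the rank-$d$ truncated singular value decomposition of $A$, and let $\Gamma$ be the orthogonal projection onto the row space of $\bar A$. Take $W$ to be the orthogonal polar factor of $U^\top\hat U$, and set $\tU:=\hat UW^\top$.

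Let $Z^{(i)}$ be $Z$ with the $i$th row and column of every block set to zero. If $I_i$ is the coordinate projection onto the columns $(\phi,i)$, $\phi\in\Phi_M$, then $Z^{(i)}=(I-e_ie_i^\top)Z(I-I_i)$. Thus $\norm{Z^{(i)}}\leq\norm Z$ and
\begin{equation}\label{eq:diff}
Z-Z^{(i)}=e_ie_i^\top Z+(I-e_ie_i^\top)ZI_i .
\end{equation}
Let $U^{(i)},V^{(i)}$ hold the top $d$ singular vectors of $A^{(i)}:=\bar A+Z^{(i)}$, and let $P^{(i)}:=U^{(i)}U^{(i)\top}$. These matrices are independent of $(N_{ij})_{j\in[n]}$.

\subsection{Technical propositions}

The following propositions are proved in Section~\ref{sec:tech}. The first contains all the probability we need.

\begin{proposition}\label{prop:noise}
Let $J\leq1/a$ and $K\leq n/a$. Let $F$ have $n$ rows and at most $n$ columns, let $G$ have $n|\Phi_M|$ rows and $d$ orthonormal columns, and let both be independent of $(N_{ij})_{j\in[n]}$. Each of the following fails with probability at most any prescribed negative power of $n+D$:
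\begin{align}
\norm{F^\top E(\phi)e_i}&\lesssim\sqrt{D\ell}\,\rown F&&(\phi\in\Phi_J),\label{N1}\\
\norm Z\lesssim\delta\xi,\qquad\norm{Z\Gamma}&\lesssim\sqrt{D\ell},\label{N2}\\
\norm{e_i^\top ZG}&\lesssim\sqrt{D\ell}\,(u+\rown G),\label{N3}\\
\norm{U^\top E(\phi)e_i}&\lesssim\sqrt{\lambda(d+\ell)}&&(\phi\in\Phi_M),\label{N4}\\
\norm{U^\top E(\phi)U}&\lesssim\gamma^2\sqrt{\lambda\ell}&&(\phi\in\Phi_K),\label{N5}\\
\textstyle\sup_t\sum_{j,k}|\hat\Lambda_K(t)_{jk}|&\lesssim nD.\label{N6}
\end{align}
\end{proposition}

We apply these bounds for all $i,J,K,\phi$, with $G=V^{(i)}$ and with $F$ equal to each of $I$, $U$, $(I-e_ie_i^\top)U^{(i)}$ and $P^{(i)}-P$. This involves polynomially many events in $n+D$, so they hold together with overwhelming probability. We work on their intersection, and the rest of the proof is deterministic.

By \eqref{eq:bias} and \eqref{N2}, $\norm B^{1/2}+\norm Z\lesssim\delta\theta$. Weyl's inequality and \eqref{eq:gram} then give, for small $c_0$ and all $k$ and $i$,
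\begin{equation}\label{eq:weyl}
|\sigma_k(A)-\sigma_k|\leq\delta/4,\qquad|\sigma_k(A^{(i)})-\sigma_k|\leq\delta/4 .
\end{equation}
The next proposition says that no node has much influence on the singular subspaces.

\begin{proposition}\label{prop:loo}
Let $x:=\max_i\max\{\norm{\hat P-P^{(i)}},\norm{\hat V\hat V^\top-V^{(i)}V^{(i)\top}}\}$. Then $x\lesssim\xi u$, and $\rown{\hat U}$, $\rown{U^{(i)}}$ and $\rown{V^{(i)}}$ are all $\lesssim u$.
\end{proposition}

The third controls the learned subspace, both overall and row by row.

\begin{proposition}\label{prop:sub}
We have $\norm{\tU-U}\lesssim\eps$ and $\rown{\tU-U}+\rown{\hat P-P}\lesssim u\eps$.
\end{proposition}

The last accounts for using the same events to learn the subspace and to project.

\begin{proposition}\label{prop:reuse}
For all $i$, $t$ and $J\leq1/a$, we have $\norm{(\tU-U)^\top E_J(t)e_i}\lesssim\nu\gamma\sqrt{Ja}\,(\eps+\xi)$.
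\end{proposition}

\subsection{Bounding the error of the original trajectories}

We have
\[
W\hat X_i^{\rm IPP}(t)-X_i^{\rm or}(t)=(\tU-U)^\top\Pi_M\Lambda(t)e_i+(\tU-U)^\top E_M(t)e_i .
\]
By Propositions~\ref{prop:sub} and \ref{prop:reuse} and \eqref{eq:eps}, this has norm $\lesssim\nu\eps+\nu\xi(\eps+\xi)\lesssim\nu\eps$. Next,
\[
X_i^{\rm or}(t)-X_i(t)=-U^\top\Delta_M(t)e_i+U^\top E_M(t)e_i .
\]
The first term is $O(\nu\eta_M)$ by \eqref{eq:bias}. By \eqref{eq:local} and \eqref{N4}, the second has norm $\lesssim\sqrt{M\lambda(d+\ell)}=\nu\sqrt{M(d+\ell)/D}$. This proves part (a).

\subsection{Bounding the errors of the two components}

Write $W\hat X_i^{\parallel,K}=(\tU^\top\hat\Lambda_K\tU)\tU^\top e_i$. By \eqref{N6}, any matrices $F_1,F_2$ with $n$ rows satisfy
\[
\norm{F_1^\top\hat\Lambda_K(t)F_2}\lesssim nD\rown{F_1}\rown{F_2}.
\]
Replacing the three copies of $\tU$ by $U$, one at a time, therefore changes $W\hat X_i^{\parallel,K}(t)$ by $O(nDu^3\eps)=O(\gamma^3\nu\eps)$. What remains of the error is
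\[
(U^\top\hat\Lambda_KU)U^\top e_i-X_i^\parallel=-U^\top\Delta_KPe_i+(U^\top E_KU)U^\top e_i .
\]
The first term is $O(\gamma\nu\eta_K)$ by \eqref{eq:bias}. By \eqref{eq:local} and \eqref{N5}, the second has norm $\lesssim\gamma^2\sqrt{K\lambda\ell}\,u=\gamma^3\nu\sqrt{Ka/n}$. This proves \eqref{eq:b1}.

The same calculation at resolution $J$, without the bias term, gives
\[
\tn{W\hat X^{\parallel,J}-\Pi_JX^\parallel}\lesssim\gamma^3\big(\sqrt{Ja/n}+\eps\big).
\]
Propositions~\ref{prop:sub} and \ref{prop:reuse}, together with \eqref{N1} for $F=U$, give
\[
\norm{\tU^\top\hat\Lambda_J(t)e_i-\Pi_JX_i(t)}\lesssim\nu\big(\eps+\gamma\sqrt{Ja}\big).
\]
Subtracting, $\tn{W\hat X^{\perp,J}-\Pi_JX^\perp}\lesssim\gamma^3(\sqrt{Ja}+\eps)$. Finally, $\tn{\Pi_JX^\perp-X^\perp}\lesssim\min\{\gamma\eta_J,\tau\}$ by \eqref{eq:bias} and \eqref{eq:biastau}. This proves \eqref{eq:b2}. \qed

\section{Proofs of Theorem~\ref{thm:minimax} and the remaining results}\label{sec:rates}

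Note that $\eta_m=(H/m)^\beta$. For $a\leq1$, define
\[
J_*:=\big\lceil H(Ha)^{-1/(2\beta+1)}\big\rceil,\qquad K_*:=\big\lceil H(Ha/n)^{-1/(2\beta+1)}\big\rceil .
\]
Since $H\geq1$, the quantities being rounded are at least $1$ and $n^{1/(2\beta+1)}$ respectively. Therefore
\begin{equation}\label{eq:tune}
\eta_{J_*}\asymp\sqrt{J_*a}\asymp(Ha)^s,\qquad\eta_{K_*}\asymp\sqrt{K_*a/n}\asymp(Ha/n)^s .
\end{equation}

\subsection{The upper bound}

If $\tau\geq(Ha)^s$, take $M=J=K=J_*$. By \eqref{eq:tune}, $\theta\lesssim(Ha)^s$, so Assumption~\ref{as:gap} holds for small $c_1$. Then \eqref{eq:a} gives $\err(\hat X)\lesssim(Ha)^s\leq\psi$.

Otherwise, take $J=1$, $K=K_*$ and $M=\lceil(2\gamma_0/c_0)^{1/\beta}H\rceil$. Then $\gamma\eta_M\leq c_0/2$. For small $c_1$ we also have $\xi\leq c_0/2$ and $K_*\leq n/a$. Now $\eps\lesssim\sqrt a+Ha+\tau$, and adding \eqref{eq:b1} and \eqref{eq:b2} gives $\err(\hat X)\lesssim\psi+Ha$.

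\subsection{The lower bound}

\paragraph{Reduction to testing.}
Form $d$ blocks of $m=\lfloor n/d\rfloor$ nodes. Let $\Lambda^0$ equal $\lambda/2$ within blocks and zero elsewhere. We construct three families $\{\Lambda^k\}\subset\mathcal F$ by changing only the first block. Each family has an amplitude $h\leq1/4$ and at least $\min\{m,n^{1/(2\beta+1)}\}$ members, and satisfies
\begin{equation}\label{eq:sep}
\max_i\sup_t\big|\norm{X_i^k(t)}-\norm{X_i^{k'}(t)}\big|\geq\sqrt m\,\lambda h/2\qquad(k\neq k').
\end{equation}
Norms are unaffected by $W$. So an estimate with $\err<h\sqrt{m/n}/4$ identifies $k$.

Write $\P_k$ for the law of the data under $\Lambda^k$. The Kullback--Leibler divergence between Poisson processes satisfies
\[
\mathrm{KL}(\P_k,\P_0)=\sum_{i\leq j\leq m}\int\Big(\lambda^k_{ij}\log\frac{\lambda_{ij}^k}{\lambda/2}-\lambda_{ij}^k+\frac\lambda2\Big)\leq\frac2\lambda\sum_{i\leq j\leq m}\int\Big(\lambda_{ij}^k-\frac\lambda2\Big)^2 .
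\]
In each family this will be $\lesssim\zeta^2\ell\lesssim\zeta^2\log n$, where $\zeta$ is a small constant of our choice. By Fano's inequality \cite[Chapter 2]{tsy}, any test among $R$ hypotheses has worst-case error probability at least
\[
1-\frac{\max_k\mathrm{KL}(\P_k,\P_0)+\log2}{\log R},
\]
which exceeds $1/2$ for small $\zeta$ and large $n$. Each family thus yields a lower bound of order $h$.

In each family, the first block will contribute one value $\sigma\geq m\lambda/2$ to the spectrum, and otherwise only values at most $m\lambda/8$. Every other block contributes the single non-zero value $m\lambda/2$. Hence $\delta\geq3m\lambda/8\geq D/(6d)$, so that $\gamma\leq\gamma_0$, and the columns of $U$ can be taken to be the leading eigenvectors of the blocks. Below, $\one\in\mathbb R^m$ is the vector of ones, and $g$ is a fixed smooth function, compactly supported in $(0,1)$, with $\int g=0$ and $\max g=\max|g|=1$.

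\paragraph{Locating a node.}
For $k\in[m]$, let the first block be $\frac\lambda2ww^\top$, where $w=\one+he_k$ and $h=\zeta\min\{1,\sqrt a\}$. The intensities are constant in time and at most $\lambda$, and $X^\perp=0$. Since $\norm{X_i^k}=\frac\lambda2\norm ww_i$ on the first block, and $\norm w\geq\sqrt m$ does not depend on $k$, \eqref{eq:sep} holds. The divergence is $\lesssim Dh^2\leq\zeta^2\ell$. This settles the case $a\geq1$, so from now on $a<1$.

\paragraph{Shared dynamics.}
For $k\in[K_*]$, let the first block be
\[
\tfrac\lambda2\{1+hg(K_*t-k+1)\}\one\one^\top,\qquad h=\zeta\min\{1,\eta_{K_*}\}.
\]
The H\"older constant is $O(\lambda hK_*^\beta)$, which is at most $L$ for small $\zeta$. Again $X^\perp=0$, and \eqref{eq:sep} holds because the bumps have disjoint supports. By \eqref{eq:tune}, the divergence is $\lesssim nDh^2/K_*\lesssim\zeta^2\ell$.

\paragraph{Individual dynamics.}
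For $k\in[m]$, put $v=e_k-\one/m$ and $f(t)=hg(J_*t)$, and let the first block be
\[
\tfrac\lambda2\big\{\one\one^\top+f(t)(v\one^\top+\one v^\top)\big\},\qquad h=\zeta\min\{1,\tau,\eta_{J_*}\}.
\]
Its entries lie in $[\lambda/4,3\lambda/4]$, and Assumption~\ref{as:smooth} holds as before. Because $v\perp\one$ and $\int f=0$, the corresponding block of $\Sigma$ is exactly
\[
\frac{\lambda^2}4\Big\{\Big(m+\norm v^2\int f^2\Big)\one\one^\top+m\Big(\int f^2\Big)vv^\top\Big\}.
\]
So its leading eigenvector is $\one/\sqrt m$, with $\sigma\geq m\lambda/2$, and its second value is at most $\sqrt m\lambda h/2\leq m\lambda/8$. For $i\leq m$,
\[
\norm{X_i^k(t)}=\tfrac12\sqrt m\lambda\{1+f(t)v_i\},\qquad\norm{X_i^{k,\perp}(t)}=\tfrac12\sqrt m\lambda|f(t)v_i|\leq\tau\nu .
\]
Taking $i=k$ at the maximum of $f$ gives \eqref{eq:sep}. Since $\sum_{i,j}(v_i+v_j)^2\leq2m$, the divergence is $\lesssim Dh^2/J_*\lesssim\zeta^2\ell$.

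By \eqref{eq:tune}, the largest of the three amplitudes is $\gtrsim\min\{1,\psi\}$. \qed

\subsection{Proof of Corollary~\ref{cor:lowrank}}

Take $\lambda\asymp\rho$. The trace of $\Sigma$ is of order $D^2$, so $\gamma\asymp1$. As $Q\Sigma Q=0$, we have $\Lambda(t)Q=0$ for all $t$, and may take $\tau=0$. We may also take $H\lesssim a^{-1/2}$, and $a\gtrsim1/n$. Therefore $Ha\lesssim\sqrt a$ and $(Ha/n)^{1/3}\lesssim\sqrt a$. Theorem~\ref{thm:minimax}(a) gives an unnormalised error $\lesssim\nu\sqrt a\asymp\sqrt{\rho\log n}$. For $d=1$, the first family above satisfies the hypotheses of the corollary and gives the matching lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}

Here $U=\one/\sqrt n$, $\gamma\leq2$, $\tau=0$ and $X_i(t)=\nu(1+t)/2$. The estimate is constant on bins, so $\err\geq1/(4M)$. This suffices if $M\leq M_0$, for a large constant $M_0$.

For $M_0<M\leq c_3/a$, Assumption~\ref{as:gap} holds if $c_3$ is small. Let $n_i$ count the events at node $i$ in the first bin. On that bin, Theorem~\ref{thm:main}(a) gives, with a common sign,
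\begin{equation}\label{eq:count}
\pm\hat X_i^{\rm IPP}(t)=Mn_i/\sqrt n+O\big(\nu(\sqrt a+Ma)\big).
\end{equation}
Condition on the events among the first $\lfloor n/2\rfloor$ nodes. Their counts $n_i$ are then shifts of independent Poisson variables with a common mean $m\geq D/(4M)\geq\log n$.

Let $r=\frac14\sqrt{m\log n}\leq m/4$. By Stirling's formula and the inequality $k\log(k/m)-k+m\leq(k-m)^2/m$, every integer $k$ with $|k-m|\leq2r$ has Poisson probability $\gtrsim m^{-1/2}n^{-1/4}$. For large $n$, at least $r$ of these integers lie outside any given interval of length $2r$. So each $n_i$ falls outside any such interval with conditional probability $\gtrsim n^{-1/4}$.

Fix $t$ in the first bin. By independence, with probability tending to one, for each sign there is a node with
\[
|Mn_i/\sqrt n\pm X_i(t)|\geq Mr/\sqrt n\gtrsim\nu\sqrt{Ma}.
\]
For large $M_0$ and small $c_3$, the remainder in \eqref{eq:count} is less than half of this. Hence $\err\gtrsim\max\{M^{-1},\sqrt{Ma}\}\geq a^{1/3}$. \qed

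\subsection{Proof of Corollary~\ref{cor:adapt}}

We have $\eta_M\lesssim a^{\beta/2}$ and $Ma\lesssim\sqrt a$. So Assumption~\ref{as:gap} holds for small $a$, and $\eps\lesssim\sqrt a+\min\{a^\beta,\tau\}\lesssim\psi$.

For either component $f$, Theorem~\ref{thm:main}(b) gives $\tn{Wf^k-f}\leq b_k+v_k$. Here $b_k$ is $C_*(\eta_k+\eps)$ or $C_*(\min\{\eta_k,\tau\}+\eps)$, and is non-increasing. Let $k_0$ be the first grid point with $b_k\leq v_k$. It exists for small $a$, since $v_k\geq C_*/\sqrt2$ at the top of the grid.

For $k'\geq k_0$, we have $\tn{f^{k_0}-f^{k'}}\leq2v_{k_0}+2v_{k'}\leq4v_{k'}$. Hence $\hat k\leq k_0$, and $\tn{Wf^{\hat k}-f}\leq4v_{k_0}+2v_{k_0}$. For $k<k_0$, we have $b_k\geq b_{k_0/2}>v_{k_0}/\sqrt2$. It follows that $v_{k_0}\leq\sqrt2\min_k(b_k+v_k)$. This minimum is $\lesssim\psi$: use the grid point nearest $K_*$ for the shared component, and the better of $1$ and the grid point nearest $J_*$ for the individual one. \qed

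\section{Proofs of the technical propositions}\label{sec:tech}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{sec:noise}

We condition on $F$ and $G$. Sums over all pairs $(j,k)$ are split into $j\leq k$ and $j>k$, so that each part involves independent processes. The variance matrices of each part are dominated by those of the full sum. We use repeatedly that $\sqrt J\ell\leq\sqrt{D\ell}$ for $J\leq1/a$, and in particular for $J=M$.

For \eqref{N1}, apply Lemma~\ref{lem:bern} to the integrands $\phi(t)F^\top e_j$. These have $v\leq n\rown F^2$ and $b\lesssim\sqrt J\rown F$.

For \eqref{N2}, let $\omega_j(t)$ be the vector with entry $\phi(t)$ in each position $(\phi,j)$ and zeros elsewhere. Then $\norm{\omega_j(t)}\lesssim\sqrt M$ and $\sum_j\int\omega_j\omega_j^\top=I$. For a deterministic orthogonal projection $\Gamma'$ of rank $r$, the integrands of $Z\Gamma'$ are $e_k\omega_j(t)^\top\Gamma'$. Their two variance matrices are $rI$ and $n\Gamma'$. Thus
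\[
\norm{Z\Gamma'}\lesssim\sqrt{\lambda(n+r)\ell}+\sqrt M\ell .
\]
Take $\Gamma'=I$, with $r\lesssim nM$, and $\Gamma'=\Gamma$, with $r\leq n$.

For \eqref{N3}, the integrands $G^\top\omega_j(t)$ have $v\leq d$ and $b\lesssim\sqrt M\rown G$. It remains to note that $\lambda d\leq\lambda\gamma^2=Du^2$.

For \eqref{N4}, apply Lemma~\ref{lem:rb} to the functions $(j,t)\mapsto\phi(t)e_j^\top Uw$, with $w$ in a countable dense subset of the unit sphere. Here $\mathbb ES\leq\sqrt{\lambda d}$, $v_0\leq\lambda$ and $b\ell\lesssim\sqrt Mu\ell=\xi\sqrt{\lambda\ell}$.

For \eqref{N5}, the integrands $\phi(t)U^\top e_je_k^\top U$ have $v\leq d\leq\gamma^2$. Also $b\ell\lesssim\sqrt Ku^2\ell\leq\gamma^2\sqrt{\lambda\ell}$, because $K\leq n^2\lambda/\ell$.

For \eqref{N6}, the number of events in a bin is Poisson with mean at most $nD/K$, and $nD/K\geq\ell$. By Lemma~\ref{lem:bern} and a union bound, every bin contains $O(nD/K)$ events. Each event in the bin of $t$ contributes $O(K)$ to the sum, and the others contribute nothing. \qed

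\medskip
If the diagonal is unobserved, set $N_{ii}=0$, so that $E(\phi)_{ii}=-\int\phi\lambda_{ii}$ is deterministic. By Bessel's inequality, $\sum_\phi E(\phi)_{ii}^2\leq\lambda^2$. The left-hand sides of \eqref{N1}--\eqref{N5} then grow by at most $\lambda\rown F$, $\lambda$, $O(\lambda\sqrt M\rown G)$, $\lambda$ and $\lambda$ respectively. All of these are absorbed when $\lambda\lesssim\ell$.

\subsection{Proof of Proposition~\ref{prop:loo}}

The $i$th row of $A^{(i)}$ and its columns $(\phi,i)$ contain no noise. By \eqref{eq:gram} and the symmetry of the blocks, both $\norm{e_i^\top A^{(i)}}$ and $\norm{A^{(i)}I_i}$ are at most $\Sigma_{ii}^{1/2}\leq\nu$. Since $\sigma_d(A^{(i)})\geq3\delta/4$, the singular vector equations give
\begin{equation}\label{eq:own}
\norm{e_i^\top U^{(i)}}\leq2u,\qquad\norm{I_iV^{(i)}}\leq2u .
\end{equation}
A matrix with orthonormal columns has the same row norms as its projection matrix. Comparing row $j$ of $\hat U$ with that of $U^{(j)}$, and row $(\phi,j)$ of $\hat V$ with that of $V^{(j)}$, we obtain
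\begin{equation}\label{eq:rows}
\rown{\hat U},\ \rown{\hat V}\leq2u+x,\qquad\text{and hence}\qquad\rown{U^{(i)}},\ \rown{V^{(i)}}\leq2u+2x .
\end{equation}
Now use \eqref{eq:diff} and \eqref{eq:own}. With $F=(I-e_ie_i^\top)U^{(i)}$, the bounds \eqref{N1}--\eqref{N3} give
\begin{align*}
\norm{(Z-Z^{(i)})^\top U^{(i)}}&\leq2u\norm Z+\Big(\sum_{\phi\in\Phi_M}\norm{F^\top E(\phi)e_i}^2\Big)^{1/2}\lesssim\delta\xi(u+x),\\
\norm{(Z-Z^{(i)})V^{(i)}}&\leq\norm{e_i^\top ZV^{(i)}}+2u\norm Z\lesssim\delta\xi(u+x).
\end{align*}
By \eqref{eq:weyl}, Lemma~\ref{lem:wedin} applies to $A^{(i)}$ and $A$ with $g\geq\delta/2$. Hence $x\lesssim\xi(u+x)$. Since $\xi\leq c_0$ is small, $x\lesssim\xi u$, and \eqref{eq:rows} gives the remaining claims. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}

Let $T:=Q\hat U$ and $\hat\sigma:=\sigma_d(A)\geq\sigma_{d+1}+3\delta/4$. By \eqref{eq:gram}, $AA^\top=\Sigma-B+\bar AZ^\top+ZA^\top$. Multiply this by $Q$ on the left and by $\hat U\hat S^{-2}$ on the right. Since $Q$ commutes with $\Sigma$,
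\begin{equation}\label{eq:T}
T=Q\Sigma T\hat S^{-2}-QB\hat U\hat S^{-2}+Q\bar AZ^\top\hat U\hat S^{-2}+QZ\hat V\hat S^{-1}.
\end{equation}
To treat both norms at once, write $\norm R_*:=\max\{\norm R,u^{-1}\rown R\}$. This satisfies $\norm{RR'}_*\leq\norm R_*\norm{R'}$. Since $\rown P\leq u$, it also satisfies $\norm{QR}_*\leq2\norm R_*$.

\paragraph{The smoothing term.}
Abbreviate $\Delta=\Delta_M$ and $\eta=\eta_M$. By \eqref{eq:bias} and \eqref{eq:biastau},
\[
\norm{Q\Delta}_*\lesssim D\eta,\qquad\norm{Q\Delta U}_*\lesssim D\min\{\eta,\tau\}.
\]
Both terms of
\[
QBU=\int(Q\Delta U)(U^\top\Delta U)+\int(Q\Delta)(Q\Delta U)
\]
contain the factor $Q\Delta U$, so $\norm{QBU}_*\lesssim D^2\eta\min\{\eta,\tau\}\leq\delta^2\eps$. Also $\norm{QB}_*\lesssim D^2\eta^2\leq\delta^2\theta^2$. As $\hat U=UU^\top\hat U+T$, we obtain
\[
\norm{QB\hat U}_*\lesssim\delta^2\big(\eps+\theta^2\norm T\big).
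\]

\paragraph{The noise terms.}
We have $Q\bar A\bar A^\top Q\preceq Q\Sigma Q\preceq\Sigma$. So both $Q\bar A$ and $Q\Sigma^{1/2}$ have spectral norm at most $\sigma_{d+1}$ and row norms at most $\nu=u\delta$. Hence
\begin{equation}\label{eq:QS}
\norm{Q\bar A}_*\lesssim\hat\sigma,\qquad\norm{Q\Sigma}_*\lesssim\hat\sigma^2 .
\end{equation}
Since $\bar A=\bar A\Gamma$, \eqref{N2} and \eqref{eq:eps} give $\norm{Q\bar AZ^\top}_*\lesssim\hat\sigma\sqrt{D\ell}\leq\hat\sigma\delta\eps$.

Next, $(I-\Gamma)\hat V=(I-\Gamma)A^\top\hat U\hat S^{-1}=(I-\Gamma)Z^\top\hat U\hat S^{-1}$. Using this in the first line below, and \eqref{N3} with Proposition~\ref{prop:loo} in the second,
\begin{align*}
\norm{Z\hat V}&\leq\norm{Z\Gamma}+\norm Z^2/\hat\sigma\lesssim\sqrt{D\ell}+\delta\xi^2,\\
\norm{e_i^\top Z\hat V}&\leq\norm{e_i^\top ZV^{(i)}}+x\norm Z\lesssim u\big(\sqrt{D\ell}+\delta\xi^2\big).
\end{align*}
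Thus $\norm{QZ\hat V}_*\lesssim\delta\eps$.

\paragraph{Combining the terms.}
Substituting these bounds into \eqref{eq:T} gives
\begin{equation}\label{eq:T2}
\norm{T-Q\Sigma T\hat S^{-2}}_*\lesssim\frac\delta{\hat\sigma}\big(\eps+\theta^2\norm T\big).
\end{equation}
The left-hand side is at least $(1-\sigma_{d+1}^2/\hat\sigma^2)\norm T\geq\frac{3\delta}{4\hat\sigma}\norm T$. So $\norm T\lesssim\eps+\theta^2\norm T$, and for small $c_0$ we get $\norm T\lesssim\eps$. Now \eqref{eq:QS} gives $\norm{Q\Sigma T\hat S^{-2}}_*\lesssim\eps$, and \eqref{eq:T2} gives $\norm T_*\lesssim\eps$.

The singular values of $U^\top\hat U$ lie in $[(1-\norm T^2)^{1/2},1]$, so $\norm{U^\top\hat U-W}\leq\norm T^2$. The proposition follows from the identities
\[
\tU-U=U(U^\top\hat U-W)W^\top+TW^\top,\qquad\hat P-P=(\tU-U)\tU^\top+U(\tU-U)^\top .\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:reuse}}

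Let $z=E(\phi)e_i$ with $\phi\in\Phi_J$. Since $\tU^\top\hat P=\tU^\top$,
\[
(\tU-U)^\top z=\tU^\top(\hat P-P^{(i)})z+\tU^\top(P^{(i)}-P)z+(\tU^\top U-I)U^\top z .
\]
By Propositions~\ref{prop:loo} and \ref{prop:sub},
\[
\norm{\hat P-P^{(i)}}\lesssim u\xi,\qquad\rown{P^{(i)}-P}\lesssim u(\eps+\xi),\qquad\norm{\tU^\top U-I}\lesssim\eps .
\]
Applying \eqref{N1} to the three terms, with $F=I$, $P^{(i)}-P$ and $U$ respectively, gives
\[
\norm{(\tU-U)^\top z}\lesssim\sqrt{D\ell}\,u(\eps+\xi).
\]
The claim follows from \eqref{eq:local}, because $\sqrt{JD\ell}\,u=\nu\gamma\sqrt{Ja}$. \qed

\end{document}
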